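\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\kP}{\kappa_{\mathrm P}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\khi}{\overline{\kappa}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[The P-matrix threshold of elliptic matrices]{On the P-matrix threshold of Gaussian elliptic matrices and the stability of large ecosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

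\begin{document}

\begin{abstract}
Let $A_n$ be a normalized Gaussian elliptic matrix with correlation $\rho\in(-1,1)$. The Lotka-Volterra system with interaction matrix $A_n/\kappa$ has exactly one non-invadable equilibrium for every vector of growth rates if and only if $\kappa I-A_n$ is a P-matrix. We prove that this property has a sharp threshold $\kappa_n(\rho)$. For large $n$, the threshold stays strictly above May's bound $1+\rho$ and strictly below the Volterra-Lyapunov bound $\sqrt{2(1+\rho)}$, and it is within a universal factor of the latter.

For independent entries ($\rho=0$), the threshold eventually lies between $1.2$ and $1.27$. In this case we also find the exact effect of a few deletions. Removing the worst fraction $f$ of the species pushes a real eigenvalue beyond the unit circle by $(\frac32+o(1))(\frac f2\log\frac1f)^{2/3}$, as $n\to\infty$ and then $f\to0$.

We then turn to the dynamics, with growth rates of arbitrary signs that may depend on $A_n$. Below the threshold, global stability fails for some growth rates, and for $\rho\ge0$ systems satisfying May's criterion have alternative stable states. In the other direction, global stability for all growth rates and all positive initial conditions persists on an interval of values of $\kappa$ below $\sqrt{2(1+\rho)}$, where the Volterra-Lyapunov condition fails.
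\end{abstract}

\maketitle

\section{Introduction}

The stability of a large ecosystem is traditionally read off the spectrum of a random interaction matrix. The species that actually coexist, however, form a subset of the pool selected by the environment, and the relevant matrix is the corresponding principal submatrix. If the interactions are symmetric, interlacing shows that no subcommunity is less stable than the whole pool. Without symmetry there is no such principle. The purpose of this article is to measure how much less stable the worst subcommunity is, and to draw the consequences for the dynamics.

\subsection*{A primer on stability thresholds}
Let $A_n$ be a normalized Gaussian elliptic matrix: its off-diagonal entries have variance $1/n$, and $A_{ij},A_{ji}$ have correlation $\rho$. For $\kappa>0$ and $r\in\RR^n$, the Lotka-Volterra (LV) system is
\begin{equation}\label{eq:LV}
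\dot x=x\odot(r-Mx),\qquad M=I-A_n/\kappa,\qquad x(0)\in(0,\infty)^n .
\end{equation}
Three values of $\kappa$ organize the literature on this system.

\subsubsection*{The Volterra-Lyapunov bound}
If $\kappa>\sqrt{2(1+\rho)}$, the symmetric part of $M$ is positive definite for large $n$. The system then has a globally stable equilibrium for \emph{every} $r$ \cite{Tak96,CEFN22}. This is the range in which Gueddari, Hachem and Najim \cite{GHN24} describe the equilibrium by means of their elliptic Approximate Message Passing (AMP) algorithm.

\subsubsection*{May's bound}
If $\kappa>1+\rho$, the eigenvalues of $M$ have positive real parts for large $n$ \cite{May72,AT12,OR14}.

\subsubsection*{Bunin's bound}
If $r$ is fixed independently of $A_n$, a stable equilibrium is predicted down to $\kappa=(1+\rho)/\sqrt2$ \cite{Bun17,Gal18}; see \cite{LR26} for a recent account. The fixed point equations of \cite{GHN24} remain uniquely solvable in this larger range, and its authors point out that a stable equilibrium is not guaranteed there.

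\smallskip
This remark raises the question of how far the first bound can be lowered while keeping its conclusion for every $r$. Uniqueness of the non-invadable equilibrium for every $r$ is equivalent to $M$ being a \emph{P-matrix}, that is, to the positivity of all its principal minors. It holds exactly when $\kappa$ exceeds
\begin{equation}\label{eq:kP}
\kP(A_n)=\max\{\lambda\in\RR:\ \lambda\text{ is an eigenvalue of a principal submatrix of }A_n\}.
\end{equation}

\subsubsection*{About the literature}
The role of P-matrices for random LV systems is discussed in \cite{CMN22}; see \cite{ABC22} for a survey of the field. In the symmetric case $\rho=1$ the P-property is positive definiteness, and the first two bounds coincide \cite{AHMN23}. For $|\rho|<1$ the natural guess is that $\kP(A_n)\to1+\rho$. We believe that it goes back, for $\rho=0$, to Clenet's thesis \cite{Cle22}. It is supported by the fact that a submatrix chosen independently of $A_n$ has a smaller limiting spectrum, and by the evidence that abundances chosen independently of $A_n$ do not affect linear stability \cite{GGRA18}. We know of no earlier result separating $\kP(A_n)$ from either of the first two bounds.

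\subsection*{A fourth threshold}
We show that the guess fails for every $\rho\in(-1,1)$. The variable $\kP(A_n)$ concentrates, strictly between May's bound and the Volterra-Lyapunov bound. For $\rho=0$ and large $n$, the picture is
\[
\underbrace{0.707\ldots}_{\text{Bunin}}\ <\ \underbrace{1}_{\text{May}}\ <\ 1.2<\kP(A_n)<1.27\ <\ \underbrace{1.414\ldots}_{\text{Volterra-Lyapunov}} .
\]
As $\rho\to-1$, the threshold is of order $\sqrt{1+\rho}$, so May's bound is off by an unbounded factor. For $\rho=0$ and a small fraction of deleted species, our upper and lower bounds agree to leading order.

\subsubsection*{Methods}
The main step is Lemma~\ref{lem:pseudo}. It shows that an approximate real eigenvalue of one principal submatrix forces a true one, almost as large, in some principal submatrix. This replaces a non-normal spectral problem by a Lipschitz one.

Approximate eigenvectors are then produced by an AMP that uses both $A_n$ and $A_n^\top$. Its description (Proposition~\ref{prop:AMP}) is a reformulation of the conditioning argument of \cite{Bol14,GHN24}, and is close to the master theorem of \cite{Yan20}. The upper bounds come from Gordon's inequality \cite{Gor85}, adapted to the elliptic covariance. We also borrow the treatment of compressible vectors from \cite{RV08}, eigenvector rounding and a second moment computation from \cite{ALR87}, quiet planting as in \cite{BKW20}, and a semidefinite witness from \cite{MS16}.

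\subsection*{Application to theoretical ecology}
Below the threshold, some environment $r$ destroys global stability. If $\rho\ge0$, a pool that satisfies May's criterion can even have two stable equilibria. Hence the hypothesis of \cite{CEFN22,GHN24} cannot be relaxed to May's bound, let alone Bunin's, uniformly in $r$.

It can nevertheless be relaxed. We give a deterministic criterion for global stability (Proposition~\ref{prop:criterion}) that allows Volterra's function to increase along trajectories. It applies strictly below $\sqrt{2(1+\rho)}$, where we show that no diagonal rescaling makes $M$ positive definite.

\subsection*{Outline of the article}
Section~\ref{sec:matrix} states the results on matrices, Theorems~\ref{th:main} and~\ref{th:few}. Section~\ref{sec:eco} states the results on LV systems, Theorems~\ref{th:LV} and~\ref{th:global}. The proofs occupy Sections~\ref{sec:proofs} and~\ref{sec:proofs-eco} respectively.

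\subsection*{Main notations and definitions}
For $S\subset[n]=\{1,\dots,n\}$, we write $x_S$ for a subvector and $A_S$ for a principal submatrix, and we view $\RR^S$ as a subspace of $\RR^n$. The Euclidean, spectral and $L^2$ norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the smallest singular value by $s_{\min}$. Inequalities between vectors, the positive part $x_+$, the minimum $x\wedge y$ and the product $x\odot y$ are understood componentwise. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$, and \emph{w.e.p.} if its probability is at least $1-Ce^{-n/C}$ for some constant $C$. We often write $A$ for $A_n$.

\section{Principal submatrices of random elliptic matrices}\label{sec:matrix}

\subsection{Background}
A \emph{non-invadable equilibrium} of \eqref{eq:LV} is a solution of the linear complementarity problem
\begin{equation}\label{eq:LCP}
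x^\star\ge0,\qquad Mx^\star-r\ge0,\qquad \langle x^\star,Mx^\star-r\rangle=0 .
\end{equation}
We use the following classical facts \cite[Chapter 3]{CPS09}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $M$ is a P-matrix if and only if all real eigenvalues of all its principal submatrices are positive. Thus $\kappa I-A$ is a P-matrix if and only if $\kappa>\kP(A)$.
\item\label{P2} $M$ is a P-matrix if and only if \eqref{eq:LCP} has exactly one solution for every $r$.
\item\label{P3} If $M$ is a P-matrix, there is $y>0$ with $My>0$.
\item\label{P4} If $M$ is \emph{strictly copositive}, meaning that $x^\top Mx>0$ for all nonzero $x\ge0$, then \eqref{eq:LCP} has a solution for every $r$.
\end{enumerate}

\subsection{Assumptions}
Throughout the article, $\rho\in(-1,1)$ is fixed, $p=(1+\rho)/2$, and
\begin{equation}\label{eq:model}
A_n=\sqrt p\,G+\sqrt{1-p}\,\widetilde G,\qquad G=\frac{Y+Y^\top}{\sqrt{2n}},\qquad \widetilde G=\frac{Y-Y^\top}{\sqrt{2n}},
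\end{equation}
where $Y$ has independent $\cN(0,1)$ entries. This is the model of \cite{GHN24}. The matrices $G$ and $\widetilde G$ are independent, and the law of $A_n$ is invariant under orthogonal conjugation. Note that $\sqrt{2(1+\rho)}=2\sqrt p$.

\subsection{Main results}
Let $\kappa_n(\rho)$ be a median of $\kP(A_n)$, and set
\[
\klo(\rho)=\liminf_n\kappa_n(\rho),\qquad \khi(\rho)=\limsup_n\kappa_n(\rho).
\]

\begin{theorem}\label{th:main}
Let $\rho\in(-1,1)$.
\begin{enumerate}[label=(\alph*)]
\item For every $\eta>0$, w.e.p. $|\kP(A_n)-\kappa_n(\rho)|\le\eta$.
\item We have
\[
1+\rho\ <\ \klo(\rho)\ \le\ \khi(\rho)\ <\ \sqrt{2(1+\rho)}
\qquad\text{and}\qquad
\klo(\rho)\ \ge\ \frac{\sqrt{2(1+\rho)}}{2\pi}.
\]
\item For independent entries, $1.2<\klo(0)\le\khi(0)<1.27$.
\end{enumerate}
\end{theorem}

\begin{remark}
Propositions~\ref{prop:lower} and~\ref{prop:upper} give computable bounds for every $\rho$. We do not prove that $\kappa_n(\rho)$ converges, and we do not determine its exact asymptotic value.
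\end{remark}

For $f\in(0,1)$, let $\lambda_n(f)$ be the largest real eigenvalue of the submatrices $A_S$ with $|S|\ge(1-f)n$.

\begin{theorem}\label{th:few}
Let $\rho=0$ and $\eta(f)=\frac32\big(\frac f2\log\frac1f\big)^{2/3}$. For every $\eps\in(0,1)$ and every sufficiently small $f>0$, w.h.p.
\[
1+(1-\eps)\eta(f)\ \le\ \lambda_n(f)\ \le\ 1+(1+\eps)\eta(f).
\]
\end{theorem}

\begin{remark}
Deleting a fraction $f$ of the species at random shrinks the spectral radius to $\sqrt{1-f}$. By contrast, a pool at a small distance $\eta$ from May's bound is destabilized by deleting a well-chosen fraction of order $\eta^{3/2}/\log(1/\eta)$. Stability under species deletion was studied in ecology by Pimm \cite{Pim80}.
\end{remark}

\section{Application to theoretical ecology: stability in every environment}\label{sec:eco}

An equilibrium of \eqref{eq:LV} is \emph{linearly stable} if all $n$ eigenvalues of its Jacobian have negative real parts. It is \emph{globally stable} if it is Lyapunov stable in $[0,\infty)^n$ and every solution starting in $(0,\infty)^n$ converges to it.

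\subsection{Uniqueness and alternative stable states}

\begin{theorem}\label{th:LV}
Fix $\rho\in(-1,1)$ and $\kappa>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa>\khi(\rho)$, there is $C=C(\rho,\kappa)$ such that w.h.p. system \eqref{eq:LV} has exactly one non-invadable equilibrium $x^\star(r)$ for every $r\in\RR^n$, and $\|x^\star(r)-x^\star(r')\|\le C\|r-r'\|$ for all $r,r'$.
\item If $\kappa<\klo(\rho)$, then w.h.p. there is $r\in\RR^n$ for which \eqref{eq:LV} has no globally stable equilibrium.
\item If $\sqrt{1+\rho}<\kappa<\klo(\rho)$, then w.h.p. there is $r\in\RR^n$ for which \eqref{eq:LV} has two distinct linearly stable equilibria in $[0,\infty)^n$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\rho\in[0,1)$, the range in (c) contains the nonempty interval $(1+\rho,\klo(\rho))$, on which May's criterion holds. For $\rho=0$ it contains $(1,1.2]$. The vectors $r$ in (b) and (c) depend on $A_n$ and may have negative components, so these statements do not conflict with \cite{Bun17,Gal18}.
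\end{remark}

\subsection{Global stability beyond the Volterra-Lyapunov bound}
The matrix $M$ satisfies the \emph{Volterra-Lyapunov condition} if $DM+M^\top D$ is positive definite for some positive diagonal matrix $D$. This is the classical sufficient condition for global stability \cite{Tak96}. Given an equilibrium $x^\star$, Volterra's function is
\[
V(x)=\sum_{i}\Big(x_i-x_i^\star-x_i^\star\log\frac{x_i}{x_i^\star}\Big),
\]
where the logarithmic term is omitted if $x_i^\star=0$.

\begin{theorem}\label{th:global}
Let $\rho\in(-1,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\kappa<\sqrt{2(1+\rho)}$, then w.h.p. $M$ does not satisfy the Volterra-Lyapunov condition.
\item There are $\eta,C>0$, depending only on $\rho$, such that the following holds w.h.p. For every $\kappa\ge\sqrt{2(1+\rho)}-\eta$ and every $r\in\RR^n$, system \eqref{eq:LV} has a globally stable equilibrium $x^\star$, and every positive solution satisfies
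\[
\sup_{t\ge0}V(x(t))\le2V(x(0)),\qquad \int_0^\infty\|x(t)-x^\star\|^2\,dt\le C\,V(x(0)).
\]
\end{enumerate}
\end{theorem}

\beg{remark}
\end{remark}

\section{Proofs of Theorems \ref{th:main} and \ref{th:few}}\label{sec:proofs}

We use standard Gaussian and spherical concentration and net arguments, as in \cite{Ver18}. In particular $\|A\|\le3$ w.e.p., because $2\sqrt p+2\sqrt{1-p}<3$. Also, if $F$ is $1$-Lipschitz for the spectral norm, then
\begin{equation}\label{eq:conc}
\PP(|F(A)-\EE F(A)|>t)\le2e^{-nt^2/4}.
\end{equation}

\subsection{From approximate to exact eigenvalues}

\begin{lemma}\label{lem:pseudo}
For every $\eta\in(0,1)$ there is $\eps>0$ such that w.e.p., for all $\lambda\ge2\eta$ and all nonempty $S\subset[n]$,
\[
s_{\min}(\lambda I-A_S)\le\eps\quad\Longrightarrow\quad\kP(A)\ge\lambda-\eta .
\]
\end{lemma}

\begin{proof}
\emph{A good event.} We claim that there are $\phi,b>0$ and $\theta\in(0,\phi/2)$ such that w.e.p. $\|A\|\le3$ and
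\begin{enumerate}[label=(\roman*)]
\item $\|A_T\|\le\eta$ whenever $|T|\le\phi n$;
\item $\|(A^\top y)_J\|\ge b\|y\|$ whenever $y\in\RR^K$, $|K|\le\theta n$, $J\cap K=\emptyset$ and $|J|\ge\phi n/2$.
\end{enumerate}
Since $\EE\|A_T\|\le C\sqrt{|T|/n}$, property (i) follows from \eqref{eq:conc} and a union bound when $\phi$ is small.

For (ii), fix $K$ and a unit vector $y\in\RR^K$. The variables $\sqrt n(A^\top y)_j$, $j\notin K$, are independent $\cN(0,1)$. The probability that at least $\phi n/4$ of them lie in $[-t,t]$ is at most $2^nt^{\phi n/4}\le e^{-2n}$ for a small $t$. Outside this event, $\|(A^\top y)_J\|\ge t\sqrt\phi/2=:2b$ for all admissible $J$. For small $\theta$, the $(b/3)$-nets of the unit spheres of all the spaces $\RR^K$ have at most $2^n(9/b)^{\theta n}\le e^n$ points in total. This proves (ii). We work on the good event from now on.

\emph{A gap in the sizes of the coordinates.} Let $h>0$ be small and put $\eps=h^{\lceil2/\theta\rceil+1}$. Let $x\in\RR^S$ be a unit vector with $\|(\lambda I-A_S)x\|\le\eps$, so that $\lambda\le4$. By the pigeonhole principle, there is $1\le j\le\lceil2/\theta\rceil$ for which
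\[
K_0=\{i:\ h^{j+1}<\sqrt n|x_i|\le h^j\}
\]
has at most $\theta n/2$ elements. Let $T=\{i:\sqrt n|x_i|>h^{j+1}\}$. Then $\|x-x_T\|\le h^{j+1}$, and therefore
\[
\|(\lambda I-A_T)x_T\|\le4h^{j+1}.
\]
For small $h$ this gives $\|A_T\|>\eta$, so $|T|>\phi n$ by (i).

\emph{A dual vector.} Suppose that $\kappa=\lambda-\eta>\kP(A)$. Let $D$ be the diagonal matrix of the signs of $x_T$, and apply \ref{P3} to the P-matrix $D(\kappa I-A_T)^\top D$. We obtain a unit vector $y\in\RR^T$ such that both $y$ and $w=(\kappa I-A_T)^\top y$ have the signs of $x_T$. With $m_i=|w_i|+\eta|y_i|$, we get
\[
\sum_{i\in T}|x_i|m_i=\langle w+\eta y,x_T\rangle=\langle y,(\lambda I-A_T)x_T\rangle\le4h^{j+1}.
\]
Hence $\sum_{T\setminus K_0}m_i\le4h\sqrt n$. Let $K$ be the union of $K_0$ and $\{i\in T:m_i>8h/(\theta\sqrt n)\}$, and let $J=T\setminus K$. Then
\[
|K|\le\theta n,\qquad |J|\ge\phi n/2,\qquad \|m_J\|\le6h/\sqrt\theta .
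\]
For small $h$ we have $\|y_K\|\ge1/2$. On the other hand,
\[
\|(A^\top y_K)_J\|=\|\kappa y_J-w_J-(A^\top y_J)_J\|\le7\|y_J\|+\|w_J\|\le\frac{48h}{\eta\sqrt\theta}.
\]
This contradicts (ii) once $h$ is small enough in terms of $\eta,\theta,b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
The function
\[
F_\kappa(A)=\min_{\lambda\ge\kappa}\ \min_{S\ne\emptyset}s_{\min}(\lambda I-A_S)
\]
is $1$-Lipschitz, and it vanishes exactly when $\kP(A)\ge\kappa$. Let $\eta,\eps$ be as in Lemma~\ref{lem:pseudo}. Note that $\kP(A)\ge\max_iA_{ii}\ge0$ w.e.p., so $\kappa_n\ge0$ for large $n$.

With probability at least $1/4$ for large $n$, the conclusion of the lemma holds and $\kP(A)\le\kappa_n$. In that case $F_{\kappa_n+2\eta}(A)>\eps$. By \eqref{eq:conc}, w.e.p. $F_{\kappa_n+2\eta}(A)>0$, that is, $\kP(A)<\kappa_n+2\eta$.

If $\kappa_n\ge2\eta$, then $F_{\kappa_n}(A)=0$ with probability at least $1/2$. Thus w.e.p. $F_{\kappa_n}(A)\le\eps$, and so $\kP(A)\ge\kappa_n-\eta$. If $\kappa_n<2\eta$, then w.e.p. $\kP(A)\ge0>\kappa_n-2\eta$.
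\end{proof}

The same argument gives the criterion used for the lower bounds in Theorem~\ref{th:main}: for $\kappa>0$,
\begin{equation}\label{eq:test}
\liminf_n\PP(F_\kappa(A_n)\le\eps)>0\ \text{ for every }\eps>0\quad\Longrightarrow\quad\klo(\rho)\ge\kappa .
\end{equation}

\subsection{Elliptic AMP with transposition}
Let $\omega=(\xi_0,\xi_1,\zeta_1,\xi_2,\zeta_2,\dots)$ be a sequence of independent $\cN(0,1)$ variables. Let $\cH$ be the space of square integrable functions of $\omega$, and let $\cH_1$ be the closed linear span of the $\xi_k,\zeta_k$ with $k\ge1$.

Enumerate the Hermite basis of $\cH$ as $(Q_k)_{k\ge1}$ in such a way that $Q_k$ only involves variables of index less than $k$. To do so, fix any list of the basis and take at step $k$ its first unused element with this property. Define isometries $L,\widetilde L:\cH\to\cH_1$ by $LQ_k=\xi_k$ and $\widetilde LQ_k=\zeta_k$. Their ranges are orthogonal, and their adjoints vanish on $\cH_1^\perp$. Set
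\[
\cA=L+\rho L^*+\sqrt{1-\rho^2}\,\widetilde L^* .
\]
The first two terms are the Gaussian field and the Onsager term of \cite{GHN24}. Their sum has norm at most $1+\rho$. The third term records the products with $A^\top$, and it is the one that allows May's bound to be crossed.

Given independent copies $\omega_1,\dots,\omega_n$ of $\omega$ and $X\in\cH$, write $\bs X=(X(\omega_i))_{i\in[n]}$.

\begin{proposition}\label{prop:AMP}
Let $X\in\cH$, $U=\cA X$ and $\eps>0$. There is a coupling of $A_n$ with $\omega_1,\dots,\omega_n$ such that w.h.p. $\|A_n\bs X-\bs U\|\le\eps\sqrt n$.
\end{proposition}

\begin{proof}
Fix $K\le n$. The vectors $\bs Q_1,\dots,\bs Q_K$ are almost surely linearly independent. Let $q_1,\dots,q_K$ be their Gram-Schmidt orthonormalization. Let $P_k$ be the projection on $\{q_1,\dots,q_k\}^\perp$, with $P_0=I$, and put $\chi_k=\rho\xi_k+\sqrt{1-\rho^2}\zeta_k$. Take an elliptic matrix $A'$ and variables $\tau_k\sim\cN(0,1+\rho)$, all independent of each other and of the $\omega_i$. Define
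\begin{equation}\label{eq:coupling}
A=\frac1{\sqrt n}\sum_{k\le K}\Big(P_k\bs\xi_kq_k^\top+q_k\bs\chi_k^\top P_k+\tau_kq_kq_k^\top\Big)+P_KA'P_K .
\end{equation}

Condition on the variables of index less than $k$, which determine $q_1,\dots,q_k$. By orthogonal invariance, the $k$-th summand of \eqref{eq:coupling} plus $P_kA'P_k$ has the conditional law of $P_{k-1}A'P_{k-1}$. Indeed, this is the decomposition of an elliptic matrix into its first column, its first row, its first diagonal entry and the remaining block. Backward induction on $k$ shows that $A$ has the law \eqref{eq:model}.

For $k\le K$,
\[
A(\sqrt nq_k)=P_k\bs\xi_k+\sum_{j<k}\frac{\langle\bs\chi_j,\sqrt nq_k\rangle}{n}\sqrt nq_j+\tau_kq_k .
\]
By the law of large numbers, $\|\sqrt nq_k-\bs Q_k\|=o(\sqrt n)$ in probability, and the coefficients in the sum converge to $\EE[\chi_jQ_k]$. Moreover $\EE\|\bs\xi_k-P_k\bs\xi_k\|^2=k$. Since
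\[
\cA Q_k=\xi_k+\sum_{j<k}\EE[\chi_jQ_k]\,Q_j ,
\]
the statement holds for every $X$ in the span of $Q_1,\dots,Q_K$. A general $X$ is approximated by such a function with $K$ large. The error is controlled by the law of large numbers, together with $\|\cA\|\le3$ and $\|A\|\le3$.
\end{proof}

Suppose now that $\kappa>0$ and that for every $\eps>0$ there are an event $B$ and a nonzero $X\in\cH$ with
\begin{equation}\label{eq:approx}
X=\bs1_BX,\qquad\|\bs1_B\cA X-\kappa X\|\le\eps\|X\| .
\end{equation}
Apply Proposition~\ref{prop:AMP} and take $S=\{i:\omega_i\in B\}$. We obtain $F_\kappa(A_n)\to0$ in probability, so that $\klo(\rho)\ge\kappa$ by \eqref{eq:test}.

\subsection{Proof of Theorem \ref{th:main}: crossing May's bound}
Let $e_1,e_2$ be the canonical basis of $\RR^2$.

\begin{proposition}\label{prop:lower}
Let $a,b\in\RR^2$ be unit vectors, let $Z\sim\cN(0,I_2)$, and let $\Omega\subset\RR^2$ be a Borel set with $\phi=\PP(Z\in\Omega)>0$. Put $D=\EE[ZZ^\top\bs1_{Z\in\Omega}]$. If $\delta>\sqrt\phi$ is an eigenvalue of
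\begin{equation}\label{eq:2x2}
\Big(e_1a^\top+\rho\,ae_1^\top+\sqrt{1-\rho^2}\,be_2^\top-\frac{\rho\phi}\delta aa^\top\Big)D,
\end{equation}
then $\klo(\rho)\ge\delta+\rho\phi/\delta$.
\end{proposition}

\begin{proof}
\emph{Selection of the species.} Consider the linear iteration
\[
Z^0=(L1,\widetilde L1),\qquad Z^{j+1}=\big(L(a^\top Z^j),\widetilde L(b^\top Z^j)\big).
\]
By induction, all components of all the $Z^j$ form an orthonormal family in $\cH_1$. We may therefore take $Z=(Z_1,Z_2)=N^{-1/2}\sum_{j<N}Z^j$. Writing $o(1)$ for terms that vanish in $\cH$ as $N\to\infty$, we have
\[
L^*Z_1=a^\top Z+o(1),\qquad\widetilde L^*Z_2=b^\top Z+o(1),\qquad L^*Z_2=\widetilde L^*Z_1=0 .
\]
Let $B=\{Z\in\Omega\}$.

\emph{The eigenvector.} Let $v$ be a unit eigenvector of \eqref{eq:2x2} for $\delta$. Let $\mathcal W$ be the orthogonal complement of $Z_1$ in the range of $L$, and let $\Pi$ be the projection on $\mathcal W$. Every $W\in\mathcal W$ is independent of $Z$, so $\|\bs1_BW\|=\sqrt\phi\|W\|$. Since $\delta>\sqrt\phi$, the contraction principle gives $W\in\mathcal W$ such that
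\[
\delta W=\Pi LX,\qquad X=\bs1_B(v^\top Z+W).
\]
The norm of $X$ is bounded above and away from zero, uniformly in $N$.

Since $\langle LX,Z_1\rangle=\langle X,L^*Z_1\rangle=a^\top Dv+o(1)$, we have
\[
LX=\delta W+(a^\top Dv)Z_1+o(1).
\]
Applying $L^*$ gives $\delta L^*W=X-(a^\top Dv)\,a^\top Z+o(1)$. The projection of $X$ on $\cH_1$ is $(Dv)^\top Z+\phi W$. Therefore
\begin{align*}
L^*X&=(e_1^\top Dv)\,a^\top Z+\frac\phi\delta\big(X-(a^\top Dv)\,a^\top Z\big)+o(1),\\
\widetilde L^*X&=(e_2^\top Dv)\,b^\top Z+o(1).
\end{align*}
Combining these three expressions with the eigenvalue equation, we find
\[
\cA X=\delta(v^\top Z+W)+\frac{\rho\phi}\delta X+o(1).
\]
Multiplication by $\bs1_B$ yields \eqref{eq:approx} with $\kappa=\delta+\rho\phi/\delta>0$.
\end{proof}

\subsubsection*{Proof that $\klo(\rho)>1+\rho$}
Take $a=b=e_1$, and let $\Omega$ be the complement of the thin double cone $\{0<-z_1/z_2<\tan\beta\}$. In polar coordinates,
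\[
\phi=1-\frac\beta\pi,\qquad D_{11}=1-O(\beta^3),\qquad D_{12}=\frac{\sin^2\beta}\pi .
\]
The vector $e_1$ is an eigenvector of \eqref{eq:2x2} for $\delta$ if
\[
\delta=(1+\rho-\rho\phi/\delta)D_{11}+\sqrt{1-\rho^2}D_{12}.
\]
At $\beta=0$ this equation has the simple root $\delta=1$, so for small $\beta$ it has a real root near $1$. This root satisfies
\[
\delta+\frac{\rho\phi}\delta=1+\rho+\frac{\sqrt{1-\rho^2}}\pi\beta^2+O(\beta^3)>1+\rho .
\]
The function $t\mapsto t+\rho\phi/t$ is increasing near $1$ and equals $(1+\rho)\sqrt\phi$ at $t=\sqrt\phi$. Hence $\delta>\sqrt\phi$, and Proposition~\ref{prop:lower} applies.

\subsubsection*{Proof that $\klo(0)>1.2$}
Take $a=(\sqrt3/2,1/2)$ and $b=(1/2,\sqrt3/2)$. Let $\Omega$ be the set of vectors that make an angle at most $0.35\pi$ with the line $\RR(1,1)$. Then $\phi=0.7$, and \eqref{eq:2x2} equals
\[
\begin{pmatrix}\sqrt3/2&1\\0&\sqrt3/2\end{pmatrix}\begin{pmatrix}0.7&d\\d&0.7\end{pmatrix},\qquad d=\frac{\sin(0.7\pi)}\pi=0.2575\ldots
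\]
Its trace is $1.4699\ldots$ and its determinant is $0.3177\ldots$, so its largest eigenvalue is $\delta=1.206\ldots$

\subsection{Proof of Theorem \ref{th:main}: the lower bound of order \texorpdfstring{$\sqrt{1+\rho}$}{sqrt(1+rho)}}
Fix $0<\mu<\sqrt p$. We first add a mean interaction $\mu/n$ to the entries, and then remove it by a change of signs.

Let $N\sim\cN(0,1)$. For $t\ge0$ put
\[
\gamma=\PP(N+t>0),\qquad m=\EE(N+t)_+,\qquad \delta^2=\EE(N+t)_+^2=\gamma+tm .
\]
The ratio $m^2/\delta^2\le1$ equals $1/\pi$ at $t=0$. It is nondecreasing, because its derivative has the sign of $\gamma\delta^2-m^2\ge0$. By continuity we can choose $t>0$ with $t=\mu m/\delta$.

The map $X\mapsto(LX+t)_+/\delta$ is a rescaled form of the ecological iteration of \cite{GHN24}. It preserves the unit sphere of $\cH$. For standard variables $N,N'$ that are jointly Gaussian and a Lipschitz function $g$, the Hermite expansion gives
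\[
\EE(g(N)-g(N'))^2\le\EE g'(N)^2\ \EE(N-N')^2 .
\]
So the map is a contraction of the sphere, with constant $\sqrt\gamma/\delta<1$.

Let $X$ be its fixed point. The projection of $X$ on $\cH_1$ is $(\gamma/\delta)LX$, so $\cA X=LX+\rho(\gamma/\delta)X$. Also $\mu\EE X=t$. On the event $B=\{X>0\}$ we thus have
\[
\cA X+\mu\EE X=\kappa X,\qquad\text{where}\quad\kappa=\delta+\frac{\rho\gamma}\delta\ge\frac{\delta^2-\gamma}\delta=\frac{\mu m^2}{\delta^2}\ge\frac\mu\pi .
\]
By Proposition~\ref{prop:AMP}, $F_\kappa(A+\mu\bs1\bs1^\top/n)\to0$ in probability.

Let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of $A$, and put $A^\sigma=A+\mu\sigma\sigma^\top/n$. Both $F_\kappa$ and the law of $A$ are invariant under conjugation by $\diag(\sigma)$. Hence $F_\kappa(A^\sigma)\to0$ in probability as well.

The matrix $A^\sigma$ is obtained by shifting $G$ by $\beta\sigma\sigma^\top/n$, where $\beta=\mu/\sqrt p<1$. With $\sigma'$ an independent copy of $\sigma$, the density of its law with respect to that of $A$ has second moment
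\[
\EE\exp\Big(\frac{\beta^2\langle\sigma,\sigma'\rangle^2}{2n}\Big)=\EE\cosh^n\Big(\frac{\beta N}{\sqrt n}\Big)\le\frac1{\sqrt{1-\beta^2}} .
\]
By the Cauchy-Schwarz inequality, $\liminf_n\PP(F_\kappa(A)\le\eps)\ge\sqrt{1-\beta^2}$ for every $\eps>0$. Now \eqref{eq:test} gives $\klo(\rho)\ge\mu/\pi$. Letting $\mu\uparrow\sqrt p$ yields $\klo(\rho)\ge\sqrt{2(1+\rho)}/(2\pi)$.

\subsection{Proof of Theorem \ref{th:main}: upper bounds}

\begin{proposition}\label{prop:upper}
Let $c\in(0,1)$, $s=\sqrt{1-c^2}$ and $\nu=2s^2\max(\rho,0)$. Put
\[
\Sigma=\begin{pmatrix}1&\rho c\\\rho c&1+\nu\end{pmatrix},
\]
and let $k_1\ge k_2>0$ be the eigenvalues of $\Sigma\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. Then
\begin{equation}\label{eq:upper}
\khi(\rho)\le\frac1{c\sqrt\pi}\max_{0\le\beta\le\pi}\Big(\sqrt{k_1(\beta+\sin\beta)}-\sqrt{k_2(\beta-\sin\beta)}\Big).
\end{equation}
\end{proposition}

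\begin{proof}
Let
\[
\Phi(A)=\max_{S,x}\min_y\,y^\top Ax,
\]
where $|S|\ge2$ and $x,y$ are unit vectors of $\RR^S$ with $\langle x,y\rangle=c$. If $A_Sx=\lambda x$, then $y^\top Ax=c\lambda$ for every such $y$. Hence $\kP(A)\le\max(\Phi(A)/c,\max_iA_{ii})$. The diagonal entries tend to zero uniformly, and $\Phi$ concentrates by \eqref{eq:conc}. It is therefore enough to bound $\EE\Phi(A)$.

\emph{Comparison.} Let $(g_i,h_i)$, $i\in[n]$, be independent $\cN(0,\Sigma/n)$ vectors. We compare the processes $U=y^\top Ax$ and $\widehat U=\langle g,y\rangle+\langle h,x\rangle$. For two indices $(x,y)$ and $(x',y')$, we have
\[
n\EE[UU']=\langle x,x'\rangle\langle y,y'\rangle+\rho\langle x,y'\rangle\langle y,x'\rangle .
\]
Write $Q=\langle x,x'\rangle$, $\alpha=c-\langle x,y'\rangle$ and $\alpha'=c-\langle y,x'\rangle$. Expanding the squares gives
\begin{equation}\label{eq:incr}
\frac n2\Big(\EE(\widehat U-\widehat U')^2-\EE(U-U')^2\Big)=(1-Q)(1-\langle y,y'\rangle)+\rho\alpha\alpha'+\nu(1-Q).
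\end{equation}
This vanishes if $x=x'$. We check that it is always nonnegative.

If $\rho\le0$, we use $\alpha+\alpha'=\langle x-x',y-y'\rangle$, which gives
\[
\alpha\alpha'\le\tfrac14(\alpha+\alpha')^2\le(1-Q)(1-\langle y,y'\rangle).
\]
If $\rho>0$, note that $y-cx$ has norm $s$ and is orthogonal to $x$, and likewise for $(x',y')$. So $\alpha$ and $\alpha'$ are both within $s\sqrt{1-Q^2}$ of $c(1-Q)$. This gives $\alpha\alpha'\ge-s^2(1-Q^2)\ge-2s^2(1-Q)$. In both cases \eqref{eq:incr} is nonnegative.

Gordon's inequality \cite{Gor85} concerns finite centered Gaussian arrays. If $\EE(U_{ij}-U_{kl})^2\le\EE(\widehat U_{ij}-\widehat U_{kl})^2$ for all indices, with equality when $i=k$, then $\EE\max_i\min_jU_{ij}\le\EE\max_i\min_j\widehat U_{ij}$. Applying it on finer and finer nets, we obtain $\EE\Phi(A)\le\EE\max_{S,x}\min_y\widehat U$.

\emph{The auxiliary problem.} Fix $S$ and put $\vartheta=\arccos c$. Let $\psi$ be the angle between $g_S$ and $h_S$, and let $\varphi$ be the angle between $g_S$ and $x$. Then
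\[
\min_y\langle g,y\rangle=\|g_S\|\cos(\varphi+\vartheta),\qquad \langle h,x\rangle\le\|h_S\|\cos(\varphi-\psi).
\]
Maximizing the sum over $\varphi$ shows that $\max_x\min_y\widehat U\le\Psi_S$, where
\[
\Psi_S^2=\|g_S\|^2+\|h_S\|^2+2\|g_S\|\|h_S\|\cos(\psi+\vartheta).
\]
Write $(g_i,h_i)^\top=\Sigma^{1/2}Z_i/\sqrt n$, and let $\gamma_1\ge\gamma_2$ be the eigenvalues of $\Gamma=\frac1n\sum_{i\in S}Z_iZ_i^\top$. With $H=\Sigma^{1/2}\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)\Sigma^{1/2}$, we have $\Psi_S^2=\tr(H\Gamma)-2\sqrt{\det H\det\Gamma}$. Von Neumann's trace inequality gives
\begin{equation}\label{eq:Psi}
\Psi_S\le\sqrt{k_1\gamma_1}-\sqrt{k_2\gamma_2}.
\end{equation}

Let $N_1,N_2$ be independent $\cN(0,1)$. We apply the law of large numbers uniformly over the orthonormal bases of $\RR^2$. Almost surely, every limit point of $(\gamma_1,\gamma_2)$, along any choice of sets $S$, satisfies
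\[
\gamma_1-t\gamma_2\le\EE(N_1^2-tN_2^2)_+\qquad\text{for all }t\ge0 .
\]
Write $\gamma_2=(\beta-\sin\beta)/\pi$ and take $t=\cot^2(\beta/2)$, or $t\to\infty$ if $\beta=0$. In polar coordinates the right-hand side equals $(\beta+\sin\beta)/\pi-t\gamma_2$. Hence $\gamma_1\le(\beta+\sin\beta)/\pi$. Since $\Psi_S\le\|g\|+\|h\|$, which is bounded in $L^2$, we may take expectations, and \eqref{eq:upper} follows.
\end{proof}

\subsubsection*{Proof that $\khi(\rho)<\sqrt{2(1+\rho)}$}
Let $s\to0$. We have $1/c=1+O(s^2)$, $k_1+k_2=2(1+\rho)+O(s^2)$ and $k_1k_2\ge(1-\rho^2)s^2$. The values $\beta\le\pi/2$ contribute at most $\sqrt{k_1(1/2+1/\pi)}/c$ to \eqref{eq:upper}. The values $\beta\ge\pi/2$ contribute at most $\sqrt{2(1+\rho)}-c's+O(s^2)$, with $c'=c'(\rho)>0$. For small $s$, both quantities are less than $\sqrt{2(1+\rho)}$.

\subsubsection*{Proof that $\khi(0)<1.27$}
Take $c=0.9$, so that $k_1=1.9$ and $k_2=0.1$. The function of $\beta$ in \eqref{eq:upper} increases exactly when
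\[
\tan^4(\beta/2)\,\frac{\beta+\sin\beta}{\beta-\sin\beta}<19 .
\]
The left-hand side is increasing, because $\tan^4(\beta/2)/\beta^3$ increases and $(\beta-\sin\beta)/\beta^3$ decreases. It equals $18.5\ldots$ at $\beta=2.05$ and $19.2\ldots$ at $\beta=2.06$. The maximum is thus attained between these two points, and
\[
\khi(0)\le\frac{\sqrt{1.9\,(2.06+\sin2.06)}-\sqrt{0.1\,(2.05-\sin2.05)}}{0.9\sqrt\pi}=1.268\ldots
\]
This completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of Theorem \ref{th:few}}
Here $\rho=0$. Put $\ell=f\log(1/f)$. We let $n\to\infty$ first, and $o(1)$ refers to the subsequent limit $f\to0$.

\subsubsection*{Upper bound}
Repeat the proof of Proposition~\ref{prop:upper} with the restriction $|S|\ge(1-f)n$. Now $k_1=1+c$ and $k_2=1-c$. Define $u$ by $\PP(|N_1|>u)=f$, and let
\[
m=\EE[N_1^2\bs1_{|N_1|>u}]=(2+o(1))\ell .
\]
Uniformly over unit vectors $e\in\RR^2$,
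\[
\frac1n\sum_{i\notin S}\langle e,Z_i\rangle^2\le fu^2+\frac1n\sum_{i\in[n]}(\langle e,Z_i\rangle^2-u^2)_+\ \xrightarrow[n\to\infty]{}\ m .
\]
Hence the limit points in \eqref{eq:Psi} satisfy $\gamma_1\le1$ and $\gamma_2\ge1-m$. With $c=(4\ell)^{1/3}$, the resulting asymptotic bound on $\lambda_n(f)$ is
\[
\frac{\sqrt{1+c}-\sqrt{(1-c)(1-m)}}c=1+(1+o(1))\Big(\frac{c^2}8+\frac\ell c\Big)=1+(1+o(1))\eta(f).
\]

\subsubsection*{Lower bound}
We use two known results. First, $A$ converges strongly to a circular element $\mathsf c$: normalized traces and norms of polynomials in $A,A^\top$ converge almost surely \cite{Sch05}. Consequently, for fixed $z>1$, the spectral radius of $A$ is eventually less than $z$, and $R=(zI-A)^{-1}$ satisfies
\[
\frac{\tr R}n\to\frac1z,\qquad\frac{\|R\|_F^2}n\to\frac1{z^2-1},\qquad\|R\|\to\|(z-\mathsf c)^{-1}\| .
\]
Second, $\|(z-\mathsf c)^{-1}\|\sim\sqrt{27/32}\,(z-1)^{-3/2}$ as $z\downarrow1$ \cite{HKS10}.

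Take $z=1+(1-\eps)\eta(f)$ and $t=(1-\eps)\ell$. We have $\sqrt{32/27}\,\eta(f)^{3/2}=\ell$ and $t=o(\eta(f))$. So for small $f$, w.h.p. $\|R\|=O(1/\ell)$ and $s_{\min}((z+t)I-A)<t$. Choose $x$ with $\|(zI-A)x+tx\|<t\|x\|$, and put $w=(zI-A)x$. Expanding the square gives
\[
\|w\|^2+2t\langle w,Rw\rangle<0 .
\]
The smallest eigenvalue of $(R+R^\top)/2$ is therefore $-\lambda$ with $\lambda>1/(2t)$.

Let $b$ be a corresponding unit eigenvector, chosen uniformly in the eigenspace. It is uniformly distributed on the sphere. Let $T$ index its $\lfloor fn\rfloor$ largest coordinates in absolute value. Then $\|b_T\|^2\to m$, so for small $f$, w.h.p. $\lambda\|b_T\|^2\ge1+\eps/2$.

With $P=I-bb^\top$, decompose
\[
R=\tau P-\lambda bb^\top+bv^\top+v'b^\top+B,\qquad v,v'\perp b,\quad B=PBP,\quad\tr B=0 .
\]
Here $\tau\to1/z$, the norms of $v,v',B$ are at most $2\|R\|$, and $\|B\|_F\le\|R\|_F$. Given $b$, the law of $(v,v',B)$ is invariant under the rotations of $b^\perp$. Hence w.h.p. $\|v_T\|$ and $\|v'_T\|$ are $O(\sqrt f\|R\|)$, and
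\begin{equation}\label{eq:BT}
\|B_T\|\le C\big(\sqrt{f/n}\,\|R\|_F+f\|R\|\big).
\end{equation}

To see \eqref{eq:BT}, fix orthonormal vectors $x,y\in b^\perp$. The Hanson-Wright inequality controls $x^\top Bx$ and $\|Bx\|$. Spherical concentration in $y$ then controls $y^\top Bx$. For a large constant $C$, both $|x^\top Bx|$ and $|y^\top Bx|$ are bounded by the right-hand side of \eqref{eq:BT}, outside an event of probability $O(e^{-5fn})$. By linearity, the same holds for any two unit vectors of $\RR^T$. A union bound over the at most $9^{2fn}$ pairs of a $1/4$-net gives \eqref{eq:BT}.

It follows that $R_T$ differs from the symmetric matrix $\tau I-(\lambda+\tau)b_Tb_T^\top$ by a matrix of norm
\[
O\big(\sqrt{f/\ell}+\sqrt{f/\eta(f)}\big)=o(1).
\]
That symmetric matrix has one eigenvalue at most $-\eps/2$, and all its other eigenvalues equal $\tau$. So $\det R_T<0$ for small $f$. By Jacobi's identity,
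\[
\det(zI-A_{T^c})=\det(zI-A)\det R_T<0 .
\]
Hence $A_{T^c}$ has a real eigenvalue larger than $z$. \qed

\section{Remaining proofs of Section \ref{sec:eco}}\label{sec:proofs-eco}

\subsection{Proof of Theorem \ref{th:LV}}

\subsubsection*{Proof of (a)}
Choose $\eta\in(0,1)$ with $\kappa\ge2\eta$ and $\kappa-\eta>\khi(\rho)$. Then w.h.p. $\kP(A)<\kappa-\eta$. Existence and uniqueness follow from \ref{P2}, and Lemma~\ref{lem:pseudo} gives $\|M_S^{-1}\|\le\kappa/\eps$ for all $S$. The space $\RR^n$ is covered by finitely many closed polyhedral cones, indexed by $S$, on which $x^\star_S=M_S^{-1}r_S$ and $x^\star_{S^c}=0$. So $x^\star$ is continuous, piecewise linear and $(\kappa/\eps)$-Lipschitz.

\subsubsection*{Proof of (b)}
W.h.p. some $M_S$ has a negative eigenvalue. Let $x^\circ$ be the indicator vector of $S$, and take $r=Mx^\circ-\bs1_{S^c}$. Then $x^\circ$ is an equilibrium. Its Jacobian is block triangular with diagonal blocks $-M_S$ and $-I$, so it is unstable. Its stable subspace projects onto $\RR^{S^c}$. By the stable manifold theorem, some solution starting in $(0,\infty)^n$ converges to $x^\circ$. Hence no equilibrium is globally stable.

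\subsubsection*{Proof of (c)}
Let $g\sim\cN(0,I_n)$. As in \cite{MR16}, the Sudakov-Fernique inequality gives
\[
\EE\max_{x\ge0,\ \|x\|=1}x^\top Gx\le\frac{2\,\EE\|g_+\|}{\sqrt n}\le\sqrt2 .
\]
Since $\kappa>\sqrt{2p}$, w.h.p. $M$ is strictly copositive. Almost surely, none of its principal minors vanishes. Since $\kappa<\klo(\rho)$, w.h.p. there is a minimal set $S$ with $\det M_S<0$. All proper principal minors of $M_S$ are positive, and $|S|\ge2$ by copositivity.

The matrix $N=M_S^{-1}$ has negative diagonal entries. It has a positive entry $N_{ij}$. Otherwise, minus its $k$-th column would be a nonzero vector $x\ge0$ with $x^\top M_Sx=-x_k<0$.

Let $K=S\setminus\{i,j\}$, and let $H=(N_{\{i,j\}})^{-1}$ be the Schur complement of $M_K$ in $M_S$. By minimality, $H_{ii},H_{jj}>0$ and $\det H<0$. Moreover $H_{ij}=-N_{ij}\det H>0$, and so $H_{ji}>0$.

The Fisher-Fuller theorem \cite{FF58} states that a matrix with positive leading principal minors has positive eigenvalues after multiplication by a suitable positive diagonal matrix. Choose $y>0$ in $\RR^K$ such that $\diag(y)M_K$ has positive eigenvalues. For a small $\tau>0$, put $r_S=M_S(y,\tau,\tau)$.

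The equilibrium supported by $K\cup\{i\}$ is then given by
\[
x_i=\tau(H_{ii}+H_{ij})/H_{ii}>0,\qquad x_K=y+O(\tau)>0 .
\]
At this point, the growth rate of species $j$ is $\tau\det H/H_{ii}<0$. All but one of the eigenvalues of $\diag(x_{K\cup\{i\}})M_{K\cup\{i\}}$ are close to those of $\diag(y)M_K$. The last one is close to zero, so it is real, and it is positive because $\det M_{K\cup\{i\}}>0$.

The same holds with $i$ and $j$ exchanged. Finally, take $r_{S^c}$ so negative that the species outside $S$ have negative growth rates at both equilibria. Both are then linearly stable. \qed

\subsection{A criterion for global stability}
The next statement is deterministic. It allows the quadratic form of $M$ to be slightly negative near a subspace $E$, provided that the dynamics cannot move along $E$.

\begin{proposition}\label{prop:criterion}
Let $M\in\RR^{n\times n}$, let $E$ be a subspace of $\RR^n$, and let $c\in(0,1)$, $\beta>0$ and $\eps=c^4/3200$. Assume that
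\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\|u_+\wedge(Mv)_+\|\ge c$ for all unit vectors $u,v$ at distance at most $c$ from $E$;
\item\label{H2} $z^\top Mz\ge\beta\big(\dist(z,E)^2-\eps\|z\|^2\big)$ for all $z\in\RR^n$.
\end{enumerate}
Then for every $r$, the system $\dot x=x\odot(r-Mx)$ has a globally stable equilibrium $x^\star$. Every positive solution satisfies
\[
\sup_{t\ge0} V(x(t))\le2V(x(0)),\qquad \int_0^\infty\|x(t)-x^\star\|^2dt\le\frac{V(x(0))}{\beta\eps}.
\]
\end{proposition}

\begin{proof}
\emph{Preparation.} A unit vector $z\ge0$ is at distance more than $c$ from $E$, since otherwise $u=v=-z$ would violate \ref{H1}. By \ref{H2}, $z^\top Mz\ge\beta(c^2-\eps)>0$. Thus \ref{P4} provides a non-invadable equilibrium $x^\star$. Moreover
\[
\frac d{dt}\sum_ix_i\le\|r\|\|x\|-\beta(c^2-\eps)\|x\|^2,
\]
so positive solutions are global and bounded.

Fix such a solution. Put $z=x-x^\star$, $e(t)=\dist(z(t),E)$ and $w=Mx^\star-r\ge0$. Then
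\begin{equation}\label{eq:log}
\frac d{dt}\log x=-w-Mz\le-Mz ,
\end{equation}
and $\frac d{dt}V=-\langle w,x\rangle-z^\top Mz$. By \ref{H2},
\begin{equation}\label{eq:V}
V(x(T))+\beta\int_0^Te^2\le V(x(0))+\beta\eps\int_0^T\|z\|^2 .
\end{equation}

\emph{A pointwise bound.} Fix $T>0$. For $0\le s<T$, let
\[
e^*(s)=\sup_{s<t\le T}\frac1{t-s}\int_s^te .
\]
Note that $e(s)\le e^*(s)$. Set $K=20/c^2$ and $C_0=4\sqrt n/c$. We claim that
\begin{equation}\label{eq:claim}
\|z(s)\|\le Ke^*(s)\qquad\text{or}\qquad(T-s)\|z(s)\|<2C_0 .
\end{equation}

Suppose that $a=\|z(s)\|>Ke^*(s)$. For $s<t\le T$, define
\[
u(t)=x(t)-x(s),\qquad v(t)=\frac1{t-s}\int_s^tz .
\]
Then $\dist(v(t),E)<a/K$. Integrating \eqref{eq:log} gives
\begin{equation}\label{eq:decay}
x_i(t)\le x_i(s)\exp\big(-(t-s)(Mv(t))_i\big),
\end{equation}
so $u(t)_+\wedge(Mv(t))_+=0$.

As long as $\|v(t)\|\ge a/2$, the direction of $v(t)$ is within $c$ of $E$. By \ref{H1}, either $u(t)=0$ or the direction of $u(t)$ is at distance more than $c$ from $E$. In both cases $\|u(t)\|\le(e(t)+e(s))/c$. Averaging over time, we get
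\begin{equation}\label{eq:frozen}
\|v(t)-z(s)\|\le\frac1{t-s}\int_s^t\|u\|\le\frac{2e^*(s)}c<\frac{ca}{10}.
\end{equation}
Since $v(t)\to z(s)$ as $t\downarrow s$, continuity shows that $\|v(t)\|\ge a/2$ and \eqref{eq:frozen} hold for all $t\in(s,T]$.

Now apply \ref{H1} to the directions of $z(s)$ and $v(t)$. Let $J$ be the set of indices $i$ with $(Mv(t))_i\ge c\|v(t)\|/(2\sqrt n)$. The indices outside $J$ contribute at most $c/2$ to the norm in \ref{H1}. Hence $\|(z(s)_+)_J\|\ge ca/2$.

If $(t-s)a\ge C_0$, then \eqref{eq:decay} gives $x_i(t)\le x_i(s)/2$ for $i\in J$. As $x(s)\ge z(s)_+$, it follows that $\|u(t)\|\ge ca/4$. If $(T-s)a\ge2C_0$, the average of $\|u\|$ over $[s,T]$ is therefore at least $ca/8$. This contradicts \eqref{eq:frozen} and proves \eqref{eq:claim}.

\emph{Conclusion.} Let $R=\sup_t\|z(t)\|$. The one-sided Hardy-Littlewood inequality states that $\int_0^T(e^*)^2\le4\int_0^Te^2$. With \eqref{eq:claim}, it gives
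\[
\int_0^T\|z\|^2\le4K^2\int_0^Te^2+\int_0^T\min\Big(R,\frac{2C_0}{T-s}\Big)^2ds\le4K^2\int_0^Te^2+4C_0R .
\]
Since $4K^2\eps=1/2$, this inequality and \eqref{eq:V} bound $\int_0^T\|z\|^2$ uniformly in $T$. As $\dot z$ is bounded, $z(t)\to0$.

Letting $T\to\infty$ in \eqref{eq:claim} removes the second alternative at every $s$ with $z(s)\ne0$. Hence $\int_0^\infty\|z\|^2\le4K^2\int_0^\infty e^2$. Together with \eqref{eq:V}, this gives $\beta\eps\int_0^\infty\|z\|^2\le V(x(0))$, and then $V(x(T))\le2V(x(0))$. The last bound implies Lyapunov stability, and it extends to boundary initial conditions near $x^\star$ by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{th:global}}
For $\theta\in(0,1)$, let $E$ be spanned by the eigenvectors of the $k=\lfloor\theta n\rfloor$ largest eigenvalues of $G$. The largest eigenvalue tends to $2$. The $k$-th and $(k+1)$-th tend to $2-g_\theta$, where $g_\theta>0$ and $g_\theta\to0$ as $\theta\to0$.

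\subsubsection*{Proof of (a)}
Choose $\theta$ with $\sqrt p\,(2-g_\theta)>\kappa$, and let $\Pi$ be the orthogonal projection on $E$. Since $\tr(\widetilde G\Pi)=0$, w.h.p. $\frac1n\tr(M\Pi)$ is below a negative constant.

The matrix $M\Pi$ has bounded norm w.h.p., and its law is invariant under orthogonal conjugation. By spherical concentration, its diagonal entries are uniformly close to their average. So w.h.p. they are all negative, and $\tr(DM\Pi)<0$ for every positive diagonal $D$. This is incompatible with $DM+M^\top D$ being positive definite.

\subsubsection*{Proof of (b)}
Let $\psi(u,v)=\|u_+\wedge v_+\|$, which is $1$-Lipschitz in each argument. Let $4c_1$ be the $L^2$ norm of $(N_1)_+\wedge(N_2)_+$, where $N_1,N_2$ are independent $\cN(0,1)$.

The space $E$ is the range of a Haar distributed isometry $O:\RR^k\to\RR^n$ that is independent of $\widetilde G$. Fix unit vectors $a,b\in\RR^k$, and put $u=Oa$, $v=Ob$. Then $u$ is uniform on the sphere. Given $O$, the vector $-\widetilde Gv$ has the law of $(I-vv^\top)g/\sqrt n$ with $g\sim\cN(0,I_n)$. By concentration, $\psi(u,-\widetilde Gv)\ge3c_1$ outside an event of probability $Ce^{-n/C}$, where $C$ is absolute.

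A $(c_1/4)$-net of the unit sphere of $\RR^k$ has at most $(12/c_1)^{\theta n}$ points, and $\|\widetilde G\|\le3$ w.h.p. So for every small enough $\theta$, w.h.p.
\begin{equation}\label{eq:signs}
\psi(u,-\widetilde Gv)\ge2c_1\qquad\text{for all unit }u,v\in E .
\end{equation}

Put $c=c_1\sqrt{1-p}/15$. Fix $\theta$ so small that \eqref{eq:signs} holds and $g_\theta\le c$. Set
\[
\beta=\sqrt p\,g_\theta/2,\qquad \eps=c^4/3200,\qquad \eta=\beta\eps/2 .
\]
Consider $M'=\kappa I-A$ with $|\kappa-2\sqrt p|\le\eta$. The following bounds hold w.h.p., simultaneously for these $\kappa$.

For unit $v\in E$,
\[
\|M'v+\sqrt{1-p}\,\widetilde Gv\|=\|(\kappa I-\sqrt p\,G)v\|\le\eta+2g_\theta\le15c .
\]
Since $\psi(u,\sqrt{1-p}\,y)\ge\sqrt{1-p}\,\psi(u,y)$, inequality \eqref{eq:signs} gives $\psi(u,M'v)\ge15c$ for all unit $u,v\in E$. A unit vector within $c$ of $E$ is within $2c$ of a unit vector of $E$, and $\|M'\|\le6$. So $M'$ satisfies \ref{H1}.

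The spectral decomposition of $G$ gives
\[
z^\top M'z=\kappa\|z\|^2-\sqrt p\,z^\top Gz\ge\beta\dist(z,E)^2-2\eta\|z\|^2,
\]
which is \ref{H2}. Up to the time change $t\mapsto t/\kappa$, system \eqref{eq:LV} is the LV system with matrix $M'$ and growth rates $\kappa r$. Proposition~\ref{prop:criterion} gives the result for these values of $\kappa$.

Finally, w.h.p. $z^\top Mz\ge\beta'\|z\|^2$ for all $z$ and all $\kappa\ge2\sqrt p+\eta$, with $\beta'=\eta/(4\sqrt p+2\eta)$. In this range Proposition~\ref{prop:criterion} applies to $M$ with $E=\{0\}$ and $c=1/2$. \qed

\begin{thebibliography}{AHMN23}

\bibitem[ABC+22]{ABC22} I.~Akjouj, M.~Barbier, M.~Clenet, W.~Hachem, M.~Ma\"ida, F.~Massol, J.~Najim, and V.~C. Tran. Complex systems in ecology: a guided tour with large Lotka-Volterra models and random matrices. arXiv:2212.06136, 2022.

\bibitem[AHMN23]{AHMN23} I.~Akjouj, W.~Hachem, M.~Ma\"ida, and J.~Najim. Equilibria of large random Lotka-Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820, 2023.

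\bibitem[ALR87]{ALR87} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington-Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112, 1987.

\bibitem[AT12]{AT12} S.~Allesina and S.~Tang. Stability criteria for complex ecosystems. \emph{Nature}, 483:205--208, 2012.

\bibitem[BKW20]{BKW20} A.~S. Bandeira, D.~Kunisky, and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020.

\bibitem[Bol14]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem[Bun17]{Bun17} G.~Bunin. Ecological communities with Lotka-Volterra dynamics. \emph{Phys. Rev. E}, 95:042414, 2017.

\bibitem[CEFN22]{CEFN22} M.~Clenet, H.~El~Ferchichi, and J.~Najim. Equilibrium in a large Lotka-Volterra system with pairwise correlated interactions. \emph{Stochastic Process. Appl.}, 153:423--444, 2022.

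\bibitem[Cle22]{Cle22} M.~Clenet. \emph{Large Lotka-Volterra model: when random matrix theory meets theoretical ecology}. PhD thesis, Universit\'e Gustave Eiffel, 2022.

\bibitem[CMN22]{CMN22} M.~Clenet, F.~Massol, and J.~Najim. Equilibrium and surviving species in a large Lotka-Volterra system of differential equations. arXiv:2205.00735, 2022.

\bibitem[CPS09]{CPS09} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. SIAM, 2009.

\bibitem[FF58]{FF58} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54, 1958.

\bibitem[Gal18]{Gal18} T.~Galla. Dynamically evolved community size and stability of random Lotka-Volterra ecosystems. \emph{Europhys. Lett.}, 123:48004, 2018.

\bibitem[GGRA18]{GGRA18} T.~Gibbs, J.~Grilli, T.~Rogers, and S.~Allesina. Effect of population abundances on the stability of large random ecosystems. \emph{Phys. Rev. E}, 98:022410, 2018.

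\bibitem[GHN24]{GHN24} M.-Y. Gueddari, W.~Hachem, and J.~Najim. Elliptic Approximate Message Passing and an application to theoretical ecology. arXiv:2402.08271, 2024.

\bibitem[Gor85]{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

\bibitem[HKS10]{HKS10} U.~Haagerup, T.~Kemp, and R.~Speicher. Resolvents of $R$-diagonal operators. \emph{Trans. Amer. Math. Soc.}, 362, 2010.

\bibitem[LR26]{LR26} T.~Louis-Sarrola and V.~Ros. Fragile vs robust multiple equilibria phases in generalized Lotka-Volterra model with non-reciprocal interactions. arXiv:2602.10856, 2026.

\bibitem[May72]{May72} R.~M. May. Will a large complex system be stable? \emph{Nature}, 238:413--414, 1972.

\bibitem[MR16]{MR16} A.~Montanari and E.~Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

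\bibitem[MS16]{MS16} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. In \emph{STOC}, 2016.

\bibitem[OR14]{OR14} S.~O'Rourke and D.~Renfrew. Low rank perturbations of large elliptic random matrices. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem[Pim80]{Pim80} S.~L. Pimm. Food web design and the effect of species deletion. \emph{Oikos}, 35, 1980.

\bibitem[RV08]{RV08} M.~Rudelson and R.~Vershynin. The Littlewood-Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218, 2008.

\bibitem[Sch05]{Sch05} H.~Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 131, 2005.

\bibitem[Tak96]{Tak96} Y.~Takeuchi. \emph{Global Dynamical Properties of Lotka-Volterra Systems}. World Scientific, 1996.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

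\bibitem[Yan20]{Yan20} G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

\end{thebibliography}

\end{document}
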